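# Gaussian approximation of the empirical distribution function beyond integrable mixing rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a measurable stationary process in $\mathbb R^d$ whose strong-mixing coefficient satisfies $\alpha(t)=o(1/t)$; the function $\alpha$ need not be integrable. We couple the empirical process at time $T$ with a Gaussian process so that their expected uniform distance tends to zero. The Gaussian process has the covariance of the empirical process at time $\sqrt T$, and the approximation holds even when the empirical process is not tight. No non-increasing bound on $\alpha$ that is not $o(1/t)$ guarantees this approximation. If in addition the normalized variance of the occupation time of each Borel set converges, the functional central limit theorem follows. An analogous variance condition gives convergence with normalizations such as $\sqrt{T\log T}$ when $\alpha(t)=O(1/t)$.

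*Keywords:* continuous time; empirical distribution function; Gaussian approximation; Grothendieck's inequality; stationary process; strong mixing; weak convergence

## 1. Introduction

How slowly can a stationary process mix if its empirical distribution function is to remain asymptotically Gaussian in the uniform norm? This paper determines the exact rate for strongly mixing processes in continuous time. For a stationary process $X=\{X_t,\ t\ge0\}$ with marginal distribution function $F$, put
$$\hat F_T(x):=\frac1T\int_0^T\mathbb I_{\{X_s\le x\}}\,ds,\qquad \hat G_T:=\sqrt T(\hat F_T-F).$$

For strongly mixing sequences, Yoshihara (1975) and Shao and Yu (1996) proved weak convergence of the empirical process under polynomial rates $\alpha_n=O(n^{-\gamma})$. Rio (2000, Chapter 7) reached every $\gamma>1$, in any dimension, and Bücher (2015) extended this to the sequential process. Dehay (2005, Theorem 5.2) obtained the continuous-time theorem for real-valued processes with $\alpha(t)=O(t^{-\gamma})$, $\gamma>1$, and arbitrary $F$. Under the stronger notion of absolute regularity, summable coefficients suffice (Doukhan, Massart and Rio 1995; Rio 2000, Chapter 8). Dedecker *et al.* (2026) treat large function classes under geometric strong mixing, and Dedecker, Merlevède and Rio (2013) give a Gaussian coupling when certain $\beta$-type coefficients are $O(n^{-\gamma})$, $\gamma>1$.

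The coefficients are summable in all these results. Less is known beyond that range. Merlevède and Peligrad (2000) proved a central limit theorem for real-valued partial sums which, for bounded variables, requires $\alpha_n=o(1/n)$ and a variance growing at least linearly. Dedecker, Dehling and Taqqu (2015) studied the empirical process of intermittent maps with non-summable correlations, in the $L^2$ norm.

Let $W_L$ be the centred Gaussian process with the same covariance as $\hat G_L$. Our main result is that, for $\mathbb R^d$-valued $X$ and a suitable coupling,
$$t\alpha(t)\to0\quad\Longrightarrow\quad \mathrm E\sup_x|\hat G_T(x)-W_{\sqrt T}(x)|\to0. \tag{1.1}$$
Nothing is assumed about $F$ or about the covariances, which may diverge. At this rate, weak convergence of $\hat G_T$ therefore depends only on second moments. In particular, the conclusion of Dehay's theorem holds when $t\alpha(t)\to0$ and the normalized variance of the occupation time of each Borel set converges. These hypotheses hold for every integrable $\alpha$, and also for some processes with $\alpha(t)$ of exact order $1/(t\log t)$.

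Section 2 gives the notation and three tools. Section 3 states a non-asymptotic coupling inequality and derives (1.1). Section 4 deals with weak convergence, including non-standard normalizations. Section 5 shows that the rate $o(1/t)$ cannot be improved. The coupling inequality is proved in Section 6.

## 2. Background and hypotheses

The process $X$ is measurable and strictly stationary, takes values in $\mathbb R^d$, and has marginal law $\mu$. The probability space is complete and all $\sigma$-fields are completed. For $\sigma$-fields $\mathcal F,\mathcal G$, let $\alpha(\mathcal F,\mathcal G)$ be the supremum of $|\mathrm P(A\cap B)-\mathrm P(A)\mathrm P(B)|$ over $A\in\mathcal F$, $B\in\mathcal G$, and set
$$\alpha(t):=\sup_{s\ge0}\alpha\big(\sigma\{X_u:u\le s\},\sigma\{X_u:u\ge s+t\}\big).$$
We use the classical inequality
$$|\operatorname{cov}(\xi,\zeta)|\le4\alpha(\sigma(\xi),\sigma(\zeta))\,\|\xi\|_\infty\|\zeta\|_\infty. \tag{2.1}$$
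The letter $c$ denotes constants depending only on $d$, and $[x]$ is the integer part of $x$.

For bounded Borel functions $f,g$, define
$$Z_T(f):=\frac1{\sqrt T}\int_0^T\{f(X_s)-\mu(f)\}\,ds,\qquad C_T(f,g):=\mathrm E\,Z_T(f)Z_T(g),\qquad C_T(f):=C_T(f,f).$$
Sets are identified with their indicators. We have $C_T(f)\le T\mu(f^2)$ and
$$C_T(f,g)=\int_0^T\Big(1-\frac tT\Big)\big[\operatorname{cov}\{f(X_0),g(X_t)\}+\operatorname{cov}\{g(X_0),f(X_t)\}\big]\,dt. \tag{2.2}$$
The following condition is used for weak convergence, but not for the Gaussian approximation.

**(AV)** For every Borel set $A$, $C_T(A)$ has a finite limit as $T\to\infty$.

*Remark 1.* By (2.2), $C_T(A)$ is the Cesàro mean of $s\mapsto2\int_0^s\operatorname{cov}\{\mathbb I_A(X_0),\mathbb I_A(X_t)\}\,dt$. So (AV) holds when $\alpha$ is integrable. It also follows from condition (CL\*) of Dehay (2005), which requires the measures $\int_0^s\{\operatorname{law}(X_0,X_t)-\mu\otimes\mu\}\,dt$ to converge setwise to a signed measure. An integrable $\alpha$, being non-increasing, also satisfies $t\alpha(t)\to0$.

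Let $\mathcal H$ be the class of products of $d$ lower half-lines, open or closed, with $\emptyset$ and $\mathbb R$ allowed. Given a probability $\nu$ on $\mathbb R^d$ and an integer $n\ge1$, cut each axis at the marginal quantiles of orders $i/n$, keeping the quantiles as one-point intervals. Each axis is divided into at most $2n$ intervals, each of which is a point or has marginal mass at most $1/n$. We call the product partition the *$n$-grid* of $\nu$. For each $A\in\mathcal H$ there are unions of cells $A^\pm\in\mathcal H$ with
$$A^-\subset A\subset A^+,\qquad \nu(A^+\setminus A^-)\le d/n. \tag{2.3}$$

The first tool is Grothendieck's theorem, with the fact that the real Grothendieck constant is less than 2 (see Pisier 2012, Sections 1–4).

**Lemma 2.1.** *Let $\Delta(f,g)=\sum_{i,j}a_{ij}f_ig_j$ be a real bilinear form in finitely many variables, with $|\Delta(f,g)|\le\eta$ whenever $|f|,|g|\le1$.*

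(i) *For vectors $x_i,y_j$ in the unit ball of a Hilbert space, $|\sum a_{ij}\langle x_i,y_j\rangle|\le2\eta$.*

(ii) *If both index sets coincide, there is a probability $Q$ on that set such that $|\Delta(f,f)|\le2\eta Q(f^2)$ for all $f$.*

The next inequality is due, up to the constant, to Dehling and Philipp (1982). We write $|\cdot|_p$ for the $\ell_p$ norm.

**Lemma 2.2.** *If $\zeta$ is a random vector in $\mathbb R^n$ with $|\zeta|_2\le K$, then $\mathrm E|\mathrm E(\zeta\mid\mathcal F)-\mathrm E\zeta|_2\le8K\alpha(\mathcal F,\sigma(\zeta))$.*

*Proof.* The left-hand side equals $\mathrm E\langle\xi,\zeta-\mathrm E\zeta\rangle$ for an $\mathcal F$-measurable unit vector $\xi$. By approximation we may suppose that $\xi$ and $\zeta$ take finitely many values. Apply (2.1) and Lemma 2.1(i) to the covariances of the indicators of their level sets. □

**Lemma 2.3.** *Let $W$ be a separable centred Gaussian process on $\mathcal H$, and let $v>0$. Suppose that for each finite subfamily of $\mathcal H$ there is a probability $Q$ with $\|W(A)-W(A')\|_2^2\le vQ(A\triangle A')$ on that subfamily. Then, for $\epsilon>0$,*
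$$\mathrm E\sup\big\{|W(A)-W(A')|:\|W(A)-W(A')\|_2\le\epsilon\sqrt v\big\}\le c\sqrt{v\epsilon}.$$

*Proof.* We may assume $\epsilon\le1$. By (2.3), each finite subfamily is covered by at most $(c/u)^{2d}$ balls of radius $u\sqrt v$ in the intrinsic metric, for $0<u\le1$. Dudley's bound (van der Vaart and Wellner 1996, Corollary 2.2.8) gives $c\sqrt v\int_0^\epsilon\sqrt{\log(c/u)}\,du\le c\sqrt{v\epsilon}$. Conclude by monotone convergence. □

Taking $Q=\mu$ and $v=L$, we see that the centred Gaussian process $W_L$ on $\mathcal H$ with covariance $C_L$ has a version that is uniformly continuous for $\mu(A\triangle A')$. We use this version and write $W_L(x):=W_L((-\infty,x])$. Put
$$\rho(x,y):=\mu\big((-\infty,x]\triangle(-\infty,y]\big),$$
which is $|F(x)-F(y)|$ when $d=1$. Let $\mathbb B$ be the space of bounded functions on $\mathbb R^d$ with the uniform norm $\|\cdot\|$, and let $\mathbb U$ be the subspace of $\rho$-uniformly continuous functions.

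For right-continuous processes $Y,Y'$, let $\mathcal D(Y,Y')$ be the infimum of $\mathrm E\|Y-Y'\|$ over all couplings. Since rational arguments suffice, couplings can be glued and $\mathcal D$ satisfies the triangle inequality. Convergence in law in $\mathbb B$ to a limit with paths in $\mathbb U$ is equivalent to finite-dimensional convergence together with asymptotic $\rho$-equicontinuity in probability (van der Vaart and Wellner 1996, Section 1.5). Both properties pass from one family to another when their $\mathcal D$-distance tends to zero.

## 3. Gaussian approximation

Set
$$\theta:=\frac1{640(d+1)},\qquad \omega(h):=\sup_{0<t\le h}(t/h)^\theta\,t\alpha(t).$$
We have not tried to optimize $\theta$.

**Theorem 3.1.** *If $0<h\le T$ and $T\omega(h)\le h^2$, then*
$$\mathcal D(\hat G_T,W_h)\le c\,h/\sqrt T.$$

The proof is given in Section 6. The bound contains no logarithmic factor and does not depend on the size of $C_h$, which is what allows us to reach the rate $o(1/t)$.

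**Theorem 3.2.** (i) *If $t\alpha(t)\to0$, then $\mathcal D(\hat G_T,W_{\sqrt T})\to0$ as $T\to\infty$. Consequently, $\hat G_T$ converges in law in $\mathbb B$ to a process with paths in $\mathbb U$ if and only if the Gaussian processes $W_L$ do so as $L\to\infty$, and the limits agree.*

(ii) *More generally, let $b$ be positive and slowly varying at infinity, with $t\alpha(t)=o(b(t))$. If $a_T\to\infty$ and $a_T^2\sim Tb(a_T)$, then $\mathcal D(\hat G_T,W_{a_T})=o\big(\sqrt{b(a_T)}\big)$.*

We first compare the Gaussian processes at two times.

**Lemma 3.3.** *For $0<h\le L$, we have $\mathcal D(W_h,W_L)\le c\{L\omega(L)/h\}^{1/2}$.*

*Proof.* For $t\le L$ we have $0\le(1-t/L)-(1-t/h)_+\le t/h$. By (2.1) and (2.2), the form $\Delta:=C_L-C_h$ satisfies
$$|\Delta(f,g)|\le\frac8h\int_0^Lt\alpha(t)\,dt\le\eta:=16L\omega(L)/h,\qquad |f|,|g|\le1.$$
Restrict $\Delta$ to functions constant on the cells of the $n$-grid of $\mu$, and take $Q$ from Lemma 2.1(ii). Then
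$$C_L(f)+2\eta Q(f^2)=C_h(f)+\{\Delta(f,f)+2\eta Q(f^2)\},$$
and both added quadratic forms lie between $0$ and $4\eta Q(f^2)$. Thus $W_L$ and $W_h$ have the same law on the grid after an independent Gaussian process is added to each. By Lemma 2.3, these added processes have expected uniform norm at most $c\sqrt\eta$. By the same lemma, the error made by replacing $A$ with $A^-$ in $W_L$ and $W_h$ tends to zero in expected uniform norm as $n\to\infty$. □

*Proof of Theorem 3.2.* Part (i) is the case $b=1$, $a_T=\sqrt T$ of part (ii). Potter's bound gives $(t/h)^\theta b(t)\le2b(h)$ for $t_0\le t\le h$, provided $t_0$ is large. For fixed $t_0$, the values $t\le t_0$ contribute $O(h^{-\theta})=o(b(h))$ to $\omega(h)$. Hence $\omega(h)=o(b(h))$.

Fix $\epsilon\in(0,1)$ and put $L=a_T$, $h=\epsilon L$. For large $T$ we have $h\le T$, because $T/L\sim L/b(L)\to\infty$. We also have $T\omega(h)=o(L^2)$, so $T\omega(h)\le h^2$ eventually. Theorem 3.1 and Lemma 3.3 give
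$$\mathcal D(\hat G_T,W_L)\le c\epsilon L/\sqrt T+c\{\omega(L)/\epsilon\}^{1/2}=\{c\epsilon+o(1)\}\sqrt{b(L)}.$$
Let $\epsilon\to0$. □

## 4. Weak convergence

We now show that convergence of the variances, one set at a time, implies weak convergence of the Gaussian processes.

**Theorem 4.1.** *Let $b$ and $a_T$ be as in Theorem 3.2(ii), with $t\alpha(t)=o(b(t))$. Suppose that $C_L(A)/b(L)$ has a finite limit as $L\to\infty$, for every Borel set $A$. Then $T(\hat F_T-F)/a_T$ converges in law in $\mathbb B$ to a centred Gaussian process $G$ with paths in $\mathbb U$ and covariance*
$$\operatorname{cov}\{G(x),G(y)\}=\lim_{L\to\infty}C_L\big((-\infty,x],(-\infty,y]\big)/b(L).$$

*Proof.* By Theorem 3.2 it suffices to prove that $W_L/\sqrt{b(L)}$ converges to $G$. Put $q_L:=C_L/b(L)$. Let $\mathcal E$ be the set of Borel functions with values in $\{-1,0,1\}$, which is a complete metric space for the $L^1(\mu)$ distance. Each $q_L$ is continuous on $\mathcal E$. For disjoint $A,B$,
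$$q_L(\mathbb I_A-\mathbb I_B)=2q_L(A)+2q_L(B)-q_L(A\cup B).$$
So $q_L$ converges pointwise on $\mathcal E$, and the finite-dimensional laws converge by polarization.

We adapt the category proof of the Vitali–Hahn–Saks theorem. Fix $\epsilon>0$. The closed sets
$$\{f\in\mathcal E:|q_L(f)-q_n(f)|\le\epsilon\text{ for all }L\ge n\},\qquad n\ge1,$$
cover $\mathcal E$. By Baire's theorem one of them, say the $n$th, contains a ball with centre $f_0$ and radius $r>0$. Let $e\in\mathcal E$ satisfy $\mu(|e|)<r/2$, and put $g=f_0\mathbb I_{\{e=0\}}$. Then $g$ and $g\pm e$ belong to that ball. The parallelogram identity for the quadratic form $q_L-q_n$ gives
$$q_L(e)\le2\epsilon+q_n(e)\le2\epsilon+n\mu(|e|)/b(n),\qquad L\ge n.$$
Hence
$$\lim_{\delta\to0}\limsup_{L\to\infty}\ \sup\{q_L(e):e\in\mathcal E,\ \mu(|e|)\le\delta\}=0. \tag{4.1}$$

Each cell of a fine grid of $\mu$ is a single point or has mass less than $r/2$. Since $\sqrt{q_L}$ is subadditive, there is $K<\infty$ such that $q_L\le K$ on $\mathcal E$ for all large $L$. By convexity, the same bound holds for all simple functions with $|f|\le1$.

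Apply Lemma 2.1(ii) to $q_L$ on the atoms of the algebra generated by a finite subfamily of $\mathcal H$. It shows that $W_L/\sqrt{b(L)}$ satisfies the hypothesis of Lemma 2.3 with $v=2K$. That lemma and (4.1) give asymptotic $\rho$-equicontinuity. □

The case $b=1$ contains Theorem 5.2 of Dehay (2005), by Remark 1.

**Corollary 4.2.** *Assume that $t\alpha(t)\to0$. If* (AV) *holds, then $\hat G_T$ converges in law in $\mathbb B$ to a centred Gaussian process with paths in $\mathbb U$ and covariance $\lim C_L$. Moreover,* (AV) *is necessary and sufficient for this conclusion to hold for the process $g(X)$, for every Borel map $g$ into a Euclidean space.*

*Proof.* Both hypotheses pass from $X$ to $g(X)$, so sufficiency follows from Theorem 4.1. Conversely, taking $g=\mathbb I_{A^c}$ shows that $Z_T(A)$ converges in law. By Theorem 3.2(i), so does $\mathcal N(0,C_{\sqrt T}(A))$. Hence $C_L(A)$ converges. □

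*Remark 2.* If $\alpha(t)=O(1/t)$ and $C_L(A)/\log L$ converges for each Borel set $A$, then Theorem 4.1 gives weak convergence of $\sqrt{2T/\log T}\,(\hat F_T-F)$.

## 5. Optimality of the mixing rate

Here $d=1$. Let $\Lambda$ be a measure on $[1,\infty)$ with $\int q\,\Lambda(dq)\le1$. Consider a Poisson process of *pulses* $(s,q,u)\in\mathbb R\times[1,\infty)\times(0,1)$ with intensity $ds\,\Lambda(dq)\,du$. A pulse covers the time interval $[s,s+q)$. The longest pulse covering $t$ is said to *govern* $t$, ties being resolved in favour of the latest start.

Let $\beta$ be an independent two-sided Brownian motion and put $V_t=\Phi(\beta_t-\beta_{t-1})$, where $\Phi$ is the standard normal distribution function. Let $\phi$ equal $1$ on $[0,\frac12)$, $-1$ on $[\frac12,1)$, and $0$ elsewhere. We define two stationary processes.

* **Model I.** $X_t=u$ if $(s,q,u)$ governs $t$, and $X_t=V_t$ if no pulse covers $t$. The marginal law is uniform.
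* **Model II.** $X_t=\operatorname{sign}(u-\frac12)\,\phi((t-s)/q)$ if $(s,q,u)$ governs $t$, and $X_t=\operatorname{sign}(V_t-\frac12)$ if no pulse covers $t$. The values are $\pm1$.

For $t\ge1$, deleting the pulses that cover both $s$ and $s+t$ makes the path after $s+t$ independent of the original path up to $s$. Therefore, in both models,
$$\alpha(t)\le p(t):=\int(q-t)_+\,\Lambda(dq),\qquad t\ge1. \tag{5.1}$$

**Proposition 5.1.** *Let $a$ be positive and non-increasing, with $\limsup_{t\to\infty}ta(t)>0$. There are a stationary process with uniform marginal law and $\alpha(t)\le a(t)$ for $t\ge1$, a number $\eta>0$ and times $T_k\to\infty$ such that*
$$\mathrm P\{\|\hat G_{T_k}-W\|\ge1/2\}\ge\eta$$
*for every $k$, every process $W$ with continuous paths and every coupling.*

*Proof.* Choose $0<\gamma\le1$ and numbers $q_k$ with $q_1\ge2$, $q_{k+1}\ge2q_k$ and $q_ka(q_k)\ge2\gamma$. Take Model I with $\Lambda=\gamma\sum_kq_k^{-2}\delta_{q_k}$. If $q_k$ is the first term exceeding $t$, then $p(t)\le2\gamma/q_k\le a(t)$.

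Put $T_k=q_k^2$. The mean number of pulses of length $q_k$ contained in $[0,T_k]$ is at least $\gamma/2$. The mean number of pulses of length at least $q_k$ that meet $[0,T_k]$ is at most $3\gamma$. So, with probability at least $\eta:=\frac\gamma2e^{-3\gamma}$, there is exactly one pulse of the first kind and no other of the second. On this event $X$ is constant on an interval of length $\sqrt{T_k}$, and $\hat G_{T_k}$ has a jump of size at least 1. □

Since $W_L$ has continuous paths when $F$ is continuous, a non-increasing bound $a$ on the mixing coefficient guarantees the conclusion of (1.1) if and only if $ta(t)\to0$.

The next examples concern Corollary 4.2. Uncorrelated mixing sequences that violate the central limit theorem go back to Herrndorf (1983) and Bradley (1989), and part (ii) is in the same spirit.

**Proposition 5.2.** *There are $\{-1,1\}$-valued stationary processes with integrable covariance function, hence satisfying* (AV), *with either of the following properties:*

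(i) *$\alpha(t)$ is of exact order $1/(t\log t)$, so that Corollary 4.2 applies although $\int\alpha=\infty$;*

(ii) *$\alpha(t)=O(1/t)$, and $\hat G_T(0)$ does not converge in law to $\mathcal N(0,\lim\operatorname{var}\hat G_T(0))$.*

*Proof.* Take Model II with $\Lambda(dq)=\ell(q)q^{-3}dq$, where $\ell:[1,\infty)\to(0,1]$ is non-increasing. By (5.1), $\alpha(t)\le\ell(t)/(2t)$.

For $t\ge1$, only the event that one pulse governs both $0$ and $t$ contributes to $\mathrm EX_0X_t$. The probability that some pulse longer than $q$ covers $0$ or $t$ is at most $2/q$. With $r(u)=\int\phi(v)\phi(v+u)\,dv$, the Mecke formula gives
$$\mathrm EX_0X_t=\int_t^\infty r(t/q)\ell(q)q^{-2}\,dq+O(t^{-2})=\frac1t\int_0^1r(u)\ell(t/u)\,du+O(t^{-2}).$$
Now $|r|\le1$ and $\int_0^1r=\frac12(\int\phi)^2=0$. Moreover, $\int_1^\infty\{\ell(t)-\ell(t/u)\}\,dt/t\le\log(1/u)$. Hence the covariance is integrable.

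Let $T\ge1$. We have $X=1$ throughout $[0,T]$ if there is a pulse with $s\in[-T,0]$, $q\in[6T,8T]$, $u>\frac12$, and no other pulse of length at least $6T$ meets $[0,T]$. Thus, for an absolute constant $c_0>0$,
$$\mathrm P\Big\{\int_0^TX_s\,ds=T\Big\}\ge c_0\,\ell(8T)/T. \tag{5.2}$$
The events $\{\int_0^tX=t\}$ and $\{\int_{2t}^{3t}X=t\}$ have probability $O(1/t)$ by Chebyshev's inequality. Applying (5.2) with $T=3t$ gives $\alpha(t)\ge c_0\ell(24t)/(3t)-O(t^{-2})$. The choice $\ell(t)=1/(1+\log t)$ proves (i).

For (ii), take $\ell=1$. Since $\hat G_T(0)=-\frac12T^{-1/2}\int_0^TX_s\,ds$, (5.2) shows that $\hat G_T(0)^2$ is not uniformly integrable as $T\to\infty$. Convergence in law together with convergence of the second moment to that of the limit would imply uniform integrability. □

*Remark 3.* Take Model I with $\Lambda(dq)=\ell(q)q^{-3}dq$, where $\ell$ is as above, is slowly varying, and satisfies $\int_1^\infty\ell(t)\,dt/t=\infty$. One pulse governs both $0$ and $t$ with probability $p(t)+O(t^{-2})\sim\ell(t)/(2t)$. Hence, for $0<\mu(A)<1$,
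$$C_L(A)\sim\mu(A)\{1-\mu(A)\}\int_1^L\ell(t)\,dt/t.$$
For $\ell=1$, Remark 2 applies and the limit is a Brownian bridge. For $\ell(t)=(1+\log t)^{-1/2}$, Theorem 3.2(i) applies, while $C_{\sqrt T}(A)\to\infty$ and $C_{\sqrt T}(A)/C_T(A)\to2^{-1/2}$. In this example $\hat G_T$ is not tight, and $W_{\sqrt T}$ cannot be replaced by $W_T$ in (1.1).

## 6. Proof of Theorem 3.1

We cut time into blocks of length $h$ and split the centred occupation measure of each block into layers according to its norm. The $j$th layer has size at most $2^{-j}$, and its sum over the blocks is well approximated using only $2^{\epsilon j}$ coordinates, for a small $\epsilon>0$. Lindeberg's method is then applied to all layers together.

The combination of Lindeberg's method with Kantorovich duality, and the change of scale by a measure dominating the covariance, follow Dedecker, Merlevède and Rio (2013). Here each layer has its own dominating measure and its own grid.

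### 6.1. Reduction and block estimates

Replacing $X_t$ by $X_{ht}$, we may suppose that $h=1$. Put $N=[T]$ and $S_t=\int_0^t(\delta_{X_s}-\mu)\,ds$. The hypothesis gives
$$N\alpha(u)\le u^{-1-\theta},\qquad0<u\le1. \tag{6.1}$$
We have $\|S_T-S_N\|\le1$, and $(\sqrt T-\sqrt N)\mathrm E\|W_1\|\le c$ by Lemma 2.3. So it suffices to prove
$$\mathcal D(S_N,\sqrt NW_1)\le c. \tag{6.2}$$

Consider the $N^2$-grid of $\mu$. By (2.3),
$$S_N(A^-)-d/N\le S_N(A)\le S_N(A^+)+d/N.$$
By Lemma 2.3, $\sqrt N\,\mathrm E\sup_A|W_1(A)-W_1(A^\pm)|\le c$. It is therefore enough to prove (6.2) on the grid.

From now on $X$ takes values in $\mathcal X=\prod_{r=1}^d\{1,\dots,n_r\}$, with $n_r\le2N^2$, and (6.1) still holds. Write $A_x=\{y\in\mathcal X:y\le x\}$. For a signed measure $\nu$ on $\mathcal X$, put $\|\nu\|=\max_x|\nu(A_x)|$, and let $|\nu|$ be its variation measure. The blocks $B_i:=S_i-S_{i-1}$, $1\le i\le N$, form a stationary sequence with $\|B_i\|\le1$ and $|B_i|(\mathcal X)\le2$.

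**Lemma 6.1.** *For $|f|\le1$ and $0<t\le1$,*
$$N\mathrm ES_t(f)^2\le ctN^\theta,\qquad N\mathrm E\|S_t\|^2\le ctN^{2\theta}. \tag{6.3}$$
*For $\frac12N^{-1/8}\le\lambda\le2$,*
$$N\mathrm P\{\|B_1\|>\lambda\}+N\mathrm P\{|B_1(f)|>\lambda\}\le c\lambda^{-2-\theta}. \tag{6.4}$$

*Proof.* We have $\mathrm ES_t(f)^2\le8t\int_0^1\alpha$. Splitting the integral at $1/N$ and using (6.1) gives the first bound.

The second follows by the Rademacher–Menshov argument, as in Rio (2000, Section 7.2). For any partition $\mathcal P$ of $\mathcal X$, applying the first bound to $f=\sum_{I\in\mathcal P}\pm\mathbb I_I$ and averaging over the signs gives $N\sum_{I\in\mathcal P}\mathrm ES_t(I)^2\le ctN^\theta$. There are $K\le c\log^d(2N)$ partitions into dyadic boxes such that each $A_x$ is a disjoint union of at most one box from each. By the Cauchy–Schwarz inequality, $N\mathrm E\|S_t\|^2\le cK^2tN^\theta\le ctN^{2\theta}$.

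For (6.4) we use an argument of Hoffmann-Jørgensen type. Let $|\nu|_*$ stand for either $\|\nu\|$ or $|\nu(f)|$. Split $B_1$ into $k=\lceil8/\lambda\rceil$ consecutive sub-blocks $D_1,\dots,D_k$ of equal duration, so that $|D_i|_*\le2/k$. Call $i$ *large* if $|D_i|_*>\lambda/(2k)$. By (6.3), this has probability $p\le c\lambda^{-3}N^{2\theta-1}$.

If at most two indices are large, then $|B_1|_*\le4/k+\lambda/2\le\lambda$. Otherwise some large index $i$ is followed by a large index $i'\ge i+2$. For fixed $i$, the events $\{i\text{ is large}\}$ and $\{\text{some }i'\ge i+2\text{ is large}\}$ are separated by a time $1/k$. Therefore
$$N\mathrm P\{|B_1|_*>\lambda\}\le Nk\{\alpha(1/k)+kp^2\}\le c\lambda^{-2-\theta}+c\lambda^{-8}N^{4\theta-1}.$$
The last term is at most $c\lambda^{-2}$, because $\lambda^{-6}\le cN^{3/4}$. □

### 6.2. Decomposition into layers

Put
$$\kappa:=64\theta=\frac1{10(d+1)},\qquad v_j:=2^{\kappa j/4},\qquad J:=\big[\tfrac18\log_2N\big].$$
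Then $N\le c2^{8J}$ and $N^{2\theta}\le cv_J$. The radial retraction $R_\lambda(\nu)=\nu\min(1,\lambda/\|\nu\|)$ is 2-Lipschitz for $\|\cdot\|$. Define
$$\psi_j:=R_{2^{-j}}-R_{2^{-j-1}}\quad(0\le j<J),\qquad\psi_J:=R_{2^{-J}},\qquad U_{ij}:=\psi_j(B_i).$$
Each $\psi_j$ is 4-Lipschitz and multiplies its argument by a number in $[0,1]$. For $j<J$, it vanishes when $\|\nu\|\le2^{-j-1}$. We have $B_i=\sum_jU_{ij}$ and
$$\|U_{ij}\|\le2^{-j},\qquad|U_{ij}|(\mathcal X)\le2. \tag{6.5}$$

**Lemma 6.2.** *For $0\le j,k\le J$, $|f|\le1$ and $x,y\in\mathcal X$,*
$$N\mathrm E\|U_{1j}\|^2\le cv_j,\qquad N\mathrm EU_{1j}(f)^2\le cv_j,\qquad N\mathrm E|U_{1j}|(\mathcal X)\le c2^{8j}, \tag{6.6}$$
$$N|\operatorname{cov}\{U_{1j}(A_x),U_{2k}(A_y)\}|\le c2^{-\max(j,k)/4}. \tag{6.7}$$

*Proof.* For $j=J$, (6.6) follows from (6.3) and (6.5). For $j<J$, put $\lambda=2^{-j-1}\ge N^{-1/8}$. The first and third bounds follow from (6.4) and (6.5). For the second, note that
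$$U_{1j}(f)^2\le\lambda^2\mathbb I_{\{\|B_1\|>\lambda\}}+B_1(f)^2\mathbb I_{\{|B_1(f)|>\lambda\}}.$$
Integrating the tail bound (6.4) gives $N\mathrm EU_{1j}(f)^2\le c\lambda^{-\theta}\le cv_j$.

For (6.7), suppose that $j\le k$; the other case is symmetric, with the second block shortened at its beginning. For $0<\tau\le1$, let $B'=S_{1-\tau}$ and $\Delta=U_{1j}(A_x)-\psi_j(B')(A_x)$. By (2.1), (6.1), (6.6) and the Cauchy–Schwarz inequality, the left-hand side of (6.7) is at most
$$4\tau^{-1-\theta}2^{-j-k}+c\,(v_kN\mathrm E\Delta^2)^{1/2}. \tag{6.8}$$

If $j<J$, take $\tau=2^{-j-k/2-2}$. Since $\|B_1-B'\|\le\tau\le2^{-j-2}$, we have $|\Delta|\le4\tau\mathbb I_{\{\|B_1\|>2^{-j-2}\}}$. So (6.4) gives $N\mathrm E\Delta^2\le c2^{-k}v_k$.

If $j=k=J$, take $\tau=2^{-J}$. Then (6.3) gives $N\mathrm E\Delta^2\le16N\mathrm E\|S_\tau\|^2\le c2^{-k}v_k$.

In both cases (6.8) is at most $c2^{-k/2}v_k\le c2^{-k/4}$. □

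Put $Y_j:=\sum_{i=1}^N(U_{ij}-\mathrm EU_{ij})$. Let $(\Gamma_0,\dots,\Gamma_J)$ be centred jointly Gaussian measures on $\mathcal X$ whose covariance is $N$ times that of $(U_{10},\dots,U_{1J})$. Then
$$\sum_jY_j=S_N,\qquad\sum_j\Gamma_j\ \text{ has the law of }\sqrt NW_1. \tag{6.9}$$

### 6.3. Discretization of each layer

Let $\mathcal F_i=\sigma(B_l:l\le i)$, trivial for $i\le0$. By (6.1),
$$\alpha\big(\mathcal F_{i-2},\sigma(B_l:l\ge i)\big)\le1/N. \tag{6.10}$$

**Lemma 6.3.** *Let $\zeta_i=g(B_i)$, where $g$ is a Borel map into $\mathbb R^n$. Suppose that $|\zeta_i|_1\le2$, $|\zeta_i|_\infty\le\lambda$ and $\max_aN\mathrm E\zeta_{1,a}^2\le\sigma^2$. Then*
$$\mathrm E\Big|\sum_{i=1}^N(\zeta_i-\mathrm E\zeta_i)\Big|_\infty\le c(\sigma+\sqrt\lambda)\log(2n).$$

*Proof.* We may assume $0<\lambda\le2$. Writing $\zeta_i^2$ for the vector of squared coordinates, we have $|\zeta_i|_2\le\sqrt{2\lambda}$ and $|\zeta_i^2|_2\le2\lambda$. Lemma 2.2 and (6.10) give
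$$\sum_i\mathrm E|\mathrm E(\zeta_i\mid\mathcal F_{i-2})-\mathrm E\zeta_i|_2\le8\sqrt{2\lambda},\qquad\sum_i\mathrm E|\mathrm E(\zeta_i^2\mid\mathcal F_{i-2})-\mathrm E\zeta_i^2|_2\le16\lambda.$$
It remains to bound the martingale sum $M=\sum_i\{\zeta_i-\mathrm E(\zeta_i\mid\mathcal F_{i-2})\}$, taken over indices of one parity. Let $w_a=\sum_i\mathrm E(\zeta_{i,a}^2\mid\mathcal F_{i-2})$, over the same indices. The second estimate gives $\mathrm E\max_aw_a\le\sigma^2+16\lambda$.

For $0<s\le1/(2\lambda)$, the inequality $e^z\le1+z+z^2$, $|z|\le1$, and successive conditioning give $\mathrm E\exp(\pm sM_a-s^2w_a)\le1$. By Jensen's inequality,
$$\mathrm E|M|_\infty\le s^{-1}\log(2n)+s(\sigma^2+16\lambda).$$
Take $1/s=\sigma+3\sqrt\lambda$. □

Fix $j$. Apply Lemma 2.1(ii) to the form $N\mathrm EU_{1j}(f)U_{1j}(g)$. Average the resulting probability with the uniform law on $\mathcal X$ and, if it is non-zero, with the normalized measure $\mathrm E|U_{1j}|$. By (6.6) we obtain a probability $Q_j$, charging every point, such that for all $f$
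$$N\mathrm EU_{1j}(f)^2\le cv_jQ_j(f^2),\qquad N\mathrm E|U_{1j}|\le c2^{8j}Q_j. \tag{6.11}$$

Let $H_1,\dots,H_d$ be the marginal distribution functions of $Q_j$. Given a signed measure $\nu$ on $\mathcal X$, spread the mass of each point $x$ uniformly over the box $\prod_r(H_r(x_r-1),H_r(x_r)]$. This gives a measure $\tilde\nu$ on $(0,1]^d$. For $u\in[0,1]^d$, write $\nu[u]_j:=\tilde\nu((0,u])$. The construction has the following properties.

* The measure $\tilde Q_j$ has uniform marginals, and $\tilde\nu$ has the same total variation as $\nu$.
* We have $\nu(A_x)=\nu[u_j(x)]_j$, where $u_j(x)=(H_r(x_r))_r$.
* Each $\nu[u]_j$ is a convex combination of $0$ and values $\nu(A_x)$, so $|\nu[u]_j|\le\|\nu\|$.
* For a Borel set $I$, $\tilde\nu(I)=\nu(f_I)$ with $0\le f_I\le1$, so $Q_j(f_I^2)\le\tilde Q_j(I)$.

Let $\pi_mu$ be $u$ rounded down coordinatewise to multiples of $2^{-m}$, and put $m_j=[\kappa j]$.

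**Lemma 6.4.** *For $0\le j\le J$,*
$$\mathrm E\sup_u\big|Y_j[u]_j-Y_j[\pi_{m_j}u]_j\big|+\mathrm E\sup_u\big|\Gamma_j[u]_j-\Gamma_j[\pi_{m_j}u]_j\big|\le c2^{-\kappa j/8}.$$

*Proof.* We drop the subscript from the brackets. By (6.11), the Gaussian process $\Gamma_j[\cdot]$ satisfies the hypothesis of Lemma 2.3 with $Q=\tilde Q_j$ and $v=cv_j$. Taking $\epsilon^2=d2^{-m_j}$ bounds the second term by $c\sqrt{v_j}\,2^{-m_j/4}\le c2^{-\kappa j/8}$.

For $Y_j$, we first pass from $\pi_{m_j}u$ to $\pi_{9j}u$. For $l\in\{0,\dots,9j\}^d$, let $\mathcal P_l$ be the partition of $(0,1]^d$ into dyadic boxes with sides $2^{-l_1},\dots,2^{-l_d}$. Expanding each coordinate in base 2 shows that $(0,\pi_{9j}u]\setminus(0,\pi_{m_j}u]$ is a disjoint union of at most one box from each $\mathcal P_l$ with $\max_rl_r>m_j$. Such boxes have $\tilde Q_j$-mass at most $2^{-\kappa j}$.

By (6.5) and (6.11), Lemma 6.3 applies to $\zeta_i=(\tilde U_{ij}(I))_{I\in\mathcal P_l}$ with
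$$n\le2^{9dj},\qquad\lambda=2^{d-j},\qquad\sigma^2=cv_j2^{-\kappa j}.$$
Summing over $l$ gives
$$\mathrm E\sup_u\big|Y_j[\pi_{9j}u]-Y_j[\pi_{m_j}u]\big|\le c(j+1)^{d+1}2^{-3\kappa j/8}. \tag{6.12}$$

Next, for each direction $r$, partition $(0,1]^d$ into slabs $I$ of width $2^{-9j}$, and put
$$\zeta_{i,I}:=\min\{2^{1-j},|\tilde U_{ij}|(I)\}.$$
The set $(0,u]\setminus(0,\pi_{9j}u]$ is covered by at most one slab in each direction. By (6.5), $|U_{ij}[u]-U_{ij}[\pi_{9j}u]|$ is at most the sum of $\zeta_{i,I}$ over these slabs. By (6.11), $N\mathrm E\zeta_{1,I}\le c2^{-j}$, and hence $N\mathrm E\zeta_{1,I}^2\le c4^{-j}$. Applying Lemma 6.3 in each direction, with $\lambda=2^{1-j}$, gives
$$\mathrm E\sup_u\big|Y_j[u]-Y_j[\pi_{9j}u]\big|\le\sum_{r=1}^d\Big\{\mathrm E\max_I\sum_i\zeta_{i,I}+\max_IN\mathrm E\zeta_{1,I}\Big\}\le c(j+1)2^{-j/2}.$$
Together with (6.12), this proves the lemma. □

### 6.4. Joint Gaussian approximation

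Consider the indices $a=(j,u)$, where $0\le j\le J$ and $u\in[0,1]^d$ has coordinates that are positive multiples of $2^{-m_j}$. Define
$$\xi_{i,a}:=2^{\kappa j}\big(U_{ij}[u]_j-\mathrm EU_{ij}[u]_j\big).$$
In layer $j$, the number of indices times the weight $2^{\kappa j}$ is at most $2^{(d+1)\kappa j}=2^{j/10}$. So (6.5)–(6.7) give
$$\sum_a\|\xi_{1,a}\|_\infty\le c\sum_j2^{j/10-j}\le c, \tag{6.13}$$
$$N^{1/3}\sum_a\|\xi_{1,a}\|_3\le c\sum_j2^{j/10}(2^{-j}v_j)^{1/3}\le c, \tag{6.14}$$
$$N\sum_{a,a'}|\mathrm E\xi_{1,a}\xi_{2,a'}|\le c\sum_{j,k}2^{(j+k)/10-\max(j,k)/4}\le c. \tag{6.15}$$
Let $\eta_1,\dots,\eta_N$ be independent centred Gaussian vectors, independent of $X$, with the covariance matrix $\Sigma$ of $\xi_1$.

**Lemma 6.5.** *The sums $\sum_i\xi_i$ and $\sum_i\eta_i$ can be coupled so that $\mathrm E|\sum_i\xi_i-\sum_i\eta_i|_\infty\le c$.*

*Proof.* By the Kantorovich–Rubinstein theorem, it suffices to bound the difference of the expectations of a function that is 1-Lipschitz for $|\cdot|_\infty$. Convolve this function with a product of copies of a fixed smooth density supported in $[-1,1]$. The resulting function $g$ differs from it by at most 1. Every partial derivative of $g$ of order 1, 2 or 3 is bounded by an absolute constant, whatever the dimension. The same derivative bounds hold for $g_i(y):=\mathrm Eg(y+\eta_{i+1}+\dots+\eta_N)$.

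Put $s_i=\xi_1+\dots+\xi_i$, with $\xi_i=s_i=0$ for $i\le0$. Then
$$\mathrm Eg(s_N)-\mathrm Eg\Big(\sum_i\eta_i\Big)=\sum_{i=1}^N\mathrm E\{g_i(s_{i-1}+\xi_i)-g_i(s_{i-1}+\eta_i)\}.$$
Expand $g_i$ to second order at $s_{i-1}$. Then expand its gradient at $s_{i-2}$, and move the Hessians back to $s_{i-2}$ or $s_{i-3}$. The $i$th term becomes
$$\begin{aligned}
&\sum_a\mathrm E\{\partial_ag_i(s_{i-2})\,\xi_{i,a}\}
+\sum_{a,a'}\mathrm E\{\partial_{aa'}g_i(s_{i-3})\,\xi_{i-1,a}\xi_{i,a'}\}\\
&\qquad+\frac12\sum_{a,a'}\mathrm E\{\partial_{aa'}g_i(s_{i-2})(\xi_{i,a}\xi_{i,a'}-\Sigma_{aa'})\}+r_i.
\end{aligned}$$
By Hölder's inequality, $\|\eta_{1,a}\|_3\le c\|\xi_{1,a}\|_3$ and (6.14), the remainder satisfies
$$|r_i|\le c\Big(\sum_a\|\xi_{1,a}\|_3\Big)^3\le c/N.$$

In each of the three sums, the derivative and the other factor are separated by a whole block. By (2.1), (6.10) and (6.13), the first and third sums are at most $c/N$ in absolute value. The second is at most $c/N+c\sum_{a,a'}|\mathrm E\xi_{1,a}\xi_{2,a'}|$, which is at most $c/N$ by (6.15). Summing over $i$ proves the lemma. □

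To finish, define a linear map from vectors $y=(y_a)$ to functions on $\mathcal X$ by
$$(\Pi y)(x):=\sum_{j=0}^J2^{-\kappa j}\,y_{(j,\pi_{m_j}u_j(x))},$$
where a term is zero if $\pi_{m_j}u_j(x)$ has a zero coordinate. We have $\max_x|(\Pi y)(x)|\le c|y|_\infty$.

The vector $\sum_i\xi_i$ has coordinates $2^{\kappa j}Y_j[u]_j$, and $\sum_i\eta_i$ has the law of the vector with coordinates $2^{\kappa j}\Gamma_j[u]_j$. By (6.9) and Lemma 6.4,
$$\mathcal D\Big(S_N,\Pi\sum_i\xi_i\Big)+\mathcal D\Big(\sqrt NW_1,\Pi\sum_i\eta_i\Big)\le c\sum_j2^{-\kappa j/8}\le c.$$
Lemma 6.5 gives $\mathcal D(\Pi\sum_i\xi_i,\Pi\sum_i\eta_i)\le c$. This proves (6.2), and hence Theorem 3.1. □
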